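# A Square-Root Law for Potential Value Functions and Markov Collusion in Marketplaces with State-Independent Transitions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Marketplaces for distributed energy resources can be modeled as Markov games in which every stage is a potential game and the next state is a noisy function of the agents' total action. Such a transition law has no memory, but the agents can supply one by encoding the current state in their actions. We ask how much long-run influence one agent can then have. We prove a bound that does not involve the discount factor, the mixing time or the number of states. It is governed by the maximum diversity of the transition law, an invariant from mathematical ecology. Suppose that $N$ agents take binary actions and that the state is an $\epsilon$-differentially private function of their total. If $N\epsilon^2\to\kappa$, the worst normalized error of the potential value function, used as a potential, converges to $\tanh(\kappa/4)$. The same scale governs equilibria. When $N\epsilon^2$ is small, all stationary equilibria are nearly myopic, however patient the agents are. When it is large, a deterministic stationary equilibrium can have almost every agent play a dominated action.**

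## I. Introduction

An operator who buys demand reduction from many small providers usually announces a summary of grid conditions, such as a stress level. This summary depends on the last total offer and on noise. Narasimha, Lee, Kalathil and Shakkottai [1] model such marketplaces as Markov games with potential stage games, separable rewards and state-independent transitions (SER-SIT). They introduce the *potential value function* (PVF), the discounted sum of the stage potentials. A game is a *strong Markov potential game* (S-MPG) if the PVF tracks every unilateral change in value.

SER-SIT games have equilibria that ignore the state [2], [3], and Proposition 1 of [1] asserts that, under a potential condition on the rewards, they are S-MPGs. That assertion fails once policies depend on the state, as the multi-stage prisoner's dilemma of [4] already shows. The state carries information about the previous actions, so it can trigger rewards and punishments.

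We ask how large the failure can be in a large, noisy market. Let one provider change the probability of any next state by a factor of at most $e^\epsilon$. The effect is small in one period, but it need not disappear afterwards. The other providers can make their total offer equal to the current state. The state then performs a random walk, in which the actions of one provider accumulate. We determine how far this accumulation can go under any stationary policies.

### Main Contributions

(i) We bound one agent's influence on the occupation measure, uniformly in the discount factor. The proof also gives a perturbation bound for arbitrary Markov chains in which an effective number of states replaces the actual number.

(ii) We find the exact asymptotic worst-case error of the PVF, namely $\tanh(\kappa/4)$ when $N\epsilon^2\to\kappa$. If the state depends on $d$ zonal totals, the critical scale is $\epsilon=N^{-d/(d+1)}$, up to a logarithmic factor.

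(iii) We show that all stationary equilibria, including randomized and asymmetric ones, are nearly myopic when $N\epsilon^2$ is small.

(iv) In an $N$-firm pollution game, we show that $\epsilon\asymp N^{-1/2}$ separates guaranteed uniqueness of the myopic equilibrium from the possibility of almost full cooperation.

Complete proofs are in the supplementary material after Section VII.

## II. Related Work

Potential stage games need not form a Markov potential game [4], [7]. When the last joint action is observed perfectly, a repeated potential game is one only if the agents' payoffs differ by constants [8]. The error of an approximate potential is the parameter of the Markov $\alpha$-potential games of [9].

Anti-folk theorems for large games go back to Green [10]. Closest to our equilibrium results are those of Pai, Roth and Ullman [11] and of Sugaya and Wolitzky [12]. For $\epsilon$-differentially private signals [5] and discount factor $\gamma$, the former bound the stage regret in equilibrium by $\epsilon\gamma/(1-\gamma)$. The latter obtain a bound of order $\epsilon/\sqrt{1-\gamma}$ on average deviation gains, and study large populations in [13]. These results cover history-dependent equilibria, but the bounds become vacuous as $\gamma\to1$. For stationary equilibria we remove the dependence on $\gamma$.

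The closest discount-free estimates are the finite-memory bound of Hellman and Cover [14] and the entrywise perturbation bound of O'Cinneide [15]. Both multiply the one-step log-likelihood ratio by the number of states. Even with just one state per value of the total, this gives order $N\epsilon$. That is small only if the state is almost independent of the actions. Our bound has order $\epsilon+N\epsilon^2$. The refinement of [15] in [16] involves hitting probabilities, which here depend on the policies.

Maximum diversity and its relation to the magnitude of a metric space are due to Leinster and Meckes [6], [17], and the computation in Lemma 1 comes from that theory. We are not aware of an earlier use of this invariant to bound the sensitivity of a Markov chain. Our constructions borrow two ideas: storing memory in current actions [18], and using a third party to absorb penalties imposed on a team [19].

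## III. Preliminaries

Consider a Markov game $\Gamma=\langle\mathcal S,\mathcal A,\{r_i\}_{i\in[N]},P,\gamma\rangle$ with $N\ge2$ agents, finite state and action sets, and $\gamma\in(0,1)$. Transitions are state independent: after the joint action $a$, the next state has law $P_a$. Policies are stationary and may be randomized. We write $\mu(f)$ for the mean of $f$ under $\mu$, and $r_i^\pi(s)$ for the mean of $r_i(s,a)$ under $a\sim\pi(s)$.

The *occupation measure* from state $s$ is
$$\mu_s^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=\cdot\mid s_0=s),$$
so the value of agent $i$ satisfies $(1-\gamma)V_i^\pi(s)=\mu_s^\pi(r_i^\pi)$. For an irreducible chain, $\mu_s^\pi$ tends to the stationary law as $\gamma\to1$.

**Definition 1.** *A joint policy $\pi$ is an $\eta$-Nash equilibrium ($\eta$-NE) if no agent $i$ can raise $(1-\gamma)V_i(s)$ by more than $\eta$, at any state $s$, by changing its own policy. An NE is a $0$-NE.*

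Each stage is a potential game if $r_i(s,a)=\phi(s,a)+u_i(s,a_{-i})$ for all $i$. The PVF is then given by $(1-\gamma)\Phi^\pi(s)=\mu_s^\pi(\phi^\pi)$.

**Definition 2.** *The error of the PVF is*
$$\operatorname{err}(\Gamma,\phi)=(1-\gamma)\sup\big|(V_i^{\pi'}-V_i^\pi)(s)-(\Phi^{\pi'}-\Phi^\pi)(s)\big|,$$
*where the supremum is over $i$, $s$, $\pi$ and $\pi'=(\pi_i',\pi_{-i})$.*

The S-MPG property says that this error is zero. Since $u_i^{\pi'}=u_i^\pi$, we have
$$\operatorname{err}(\Gamma,\phi)=\sup\big|\mu_s^{\pi'}(u_i^\pi)-\mu_s^\pi(u_i^\pi)\big|.\tag{1}$$

We compare distributions that have a common support by Hilbert's projective distance,
$$\Delta(\mu,\mu')=\max_{y,y'}\log\frac{\mu'(y)\mu(y')}{\mu(y)\mu'(y')},$$
where $y,y'$ range over that support.

## IV. The Influence of One Agent

### A. An effective number of states

A *similarity matrix* on a finite set is a symmetric matrix $Z$ with entries in $[0,1]$ and unit diagonal.

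**Definition 3** ([6])**.** *The maximum diversity of $Z$ is*
$$D(Z)=\sup_\nu\sum_{x:\,\nu(x)>0}\frac{\nu(x)}{(Z\nu)(x)},$$
*where $\nu$ ranges over probability vectors.*

Thus $D(Z)$ is the number of points if $Z$ is the identity, and it decreases to $1$ as the entries increase to $1$.

For a transition law $P$, let $Z_P(a,a')$ be the largest $z$ such that $zP_a\le P_{a'}$ and $zP_{a'}\le P_a$. Let $\delta$ be the maximum of $-\log Z_P(a,a')$ over pairs that differ in one agent's action. We assume $\delta<\infty$ and put
$$\xi=2D(Z_P)\sinh\delta .$$

**Theorem 1.** *(a) For every $\gamma$, $s$, $i$, $\pi$ and $\pi'=(\pi_i',\pi_{-i})$,*
$$\Delta(\mu_s^\pi,\mu_s^{\pi'})\le\xi .$$

*(b) Let $M_0,M_1$ be stochastic matrices on $\mathcal S$ with $e^{-\beta}M_0\le M_1\le e^\beta M_0$. Let $Z$ be a similarity matrix with $M_k(y,\cdot)\ge Z(x,y)M_k(x,\cdot)$ for all $x,y$ and $k=0,1$. Then the occupation measures of the two chains from any common state satisfy $\Delta\le2\beta D(Z)$. If the chains are irreducible, so do their stationary laws.*

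Taking $Z$ to be the identity in (b) gives the order $\beta|\mathcal S|$ of [15]. The theorem says that states with similar transition rows count only fractionally.

**Corollary 1.** *In the setting of Theorem 1(a), let $0\le f\le1$, $p=\mu_s^\pi(f)$ and $p'=\mu_s^{\pi'}(f)$. Then*
$$p'\ge\psi(p):=\frac{p}{p+e^\xi(1-p)},\qquad |p'-p|\le\tanh(\xi/4).$$

### B. Private totals

**Condition 1.** *Actions are in $\{0,1\}$, the law $P_a=P_q$ depends only on $q=\sum_ia_i$, and $e^{-\epsilon}P_q\le P_{q+1}\le e^\epsilon P_q$ for $0\le q<N$.*

The state space is arbitrary. One example is the total plus discrete Laplace noise of scale $1/\epsilon$, clipped to a finite range. Condition 1 is the case $d=A=1$ of the following.

**Condition 2.** *Actions are in $\{0,\dots,A\}$, and the agents form $d$ zones of sizes $N_1,\dots,N_d$. The law $P_a$ depends only on the zonal totals. Changing one total by one changes each transition probability by a factor of at most $e^\epsilon$.*

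**Lemma 1.** *Under Condition 2, $\delta\le A\epsilon$ and $D(Z_P)\le\prod_{k}\big(1+AN_k\tanh(\epsilon/2)\big)$. In particular, under Condition 1,*
$$\xi\le2\sinh\epsilon+2N(\cosh\epsilon-1).\tag{2}$$

For small $\epsilon$, the right side of (2) is about $2\epsilon+N\epsilon^2$. The total can hold about $N\epsilon/2$ distinguishable values, and each contributes $2\epsilon$ of influence.

## V. Accuracy of the Potential Value Function

We normalize so that every $u_i$ takes values in $[0,1]$. In general, the error bound scales with the range of the $u_i$.

### A. One total

Let $E(N,\epsilon)$ be the supremum of $\operatorname{err}(\Gamma,\phi)$ over all normalized games satisfying Condition 1 and all discount factors.

**Theorem 2.** *Every normalized game has $\operatorname{err}(\Gamma,\phi)\le\tanh(\xi/4)$. If $N\to\infty$ and $N\epsilon^2\to\kappa\in[0,\infty]$, then*
$$E(N,\epsilon)\to\tanh(\kappa/4).$$

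The lower bound uses state-independent rewards and the law $s'=q+w$, clipped to a finite range. These games satisfy the SER-SIT condition of [1]. The same construction gives two stationary laws with
$$\Delta\ge2\epsilon+2(N-2)\log\cosh\epsilon\tag{3}$$
for every $N\ge3$ and $\epsilon>0$. Hence both terms of $2\epsilon+N\epsilon^2$ have the best possible coefficients.

### B. Several zones

Define $E_d(N,\epsilon)$ in the same way under Condition 2, with $A=1$ and zone sizes that differ by at most one.

**Theorem 3.** *Fix $d$ and let $N\to\infty$. If $\epsilon N^{d/(d+1)}\to0$, then $E_d(N,\epsilon)\to0$. If $\epsilon(N/\log N)^{d/(d+1)}\to\infty$, then $E_d(N,\epsilon)\to1$.*

Each agent affects just one zonal total. Publishing more totals nevertheless requires more noise, because the other zones can store the evidence about that agent.

## VI. Stationary Equilibria

### A. Myopia at every discount factor

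The *stage regret* of agent $i$ is $g_i^\pi(s)=\max_{a_i}r_i(s,a_i,\pi_{-i}(s))-r_i^\pi(s)$. The next result needs neither separable rewards nor a potential.

**Theorem 4.** *Let the rewards lie in $[0,1]$.*

*(a) Every $\eta$-NE satisfies $\mu_s^\pi(g_i^\pi)\le\eta+\tanh(\xi/4)$ for all $i$ and $s$.*

*(b) Every policy with zero stage regrets is a $\tanh(\xi/4)$-NE. This includes any policy that maximizes a stage potential at each state.*

### B. Examples

*Demand Response Marketplace:* In the marketplace of [1], the payment per unit offered depends on the state, so rewards are not separable. Theorem 4 still applies after rescaling them. Take $10^6$ providers with binary offers and Laplace noise with $\epsilon=10^{-4}$. The standard deviation of the noise is about $1.4\%$ of capacity, so the state is informative. By (2), every NE has average stage regret below $0.0026$, at every discount factor. Here $N\epsilon=100$, so bounds that count states give no useful information.

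*Pollution Model:* Consider an $N$-firm analogue of the pollution example in [1]. Firm $i$ is clean ($a_i=1$) or dirty ($a_i=0$), and earns
$$r_i(a)=\frac b{N-1}\sum_{j\ne i}a_j-ca_i,\qquad b>c>0.\tag{4}$$
The stage potential is $-c\sum_ia_i$. Being dirty is dominant, although all firms prefer everyone clean to everyone dirty. If $a_i=1$ is read as withholding supply, (4) describes a cartel. The *clean share* from $s$ is the mean of $\frac1N\sum_i\pi_i(\cdot,1)$ under $\mu_s^\pi$.

**Theorem 5.** *Consider the rewards (4).*

*(a) If $\xi\le\log\frac b{b-c}$, then at every discount factor the only NE is for all firms to be dirty at all states. Otherwise, every NE has clean share at most*
$$1-\frac{c}{(b-c)(e^\xi-1)}$$
*from every state.*

*(b) For every $\eta\in(0,1)$ there is $\kappa_0=\kappa_0(b,c,\eta)$ with the following property. If $N\ge\kappa_0$ and $N\epsilon^2\ge\kappa_0$, then some law satisfying Condition 1 and some discount factor admit a deterministic NE whose clean share from some state exceeds $1-\eta$.*

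By (2), uniqueness holds for all large $N$ if $\limsup N\epsilon^2<\log\frac b{b-c}$. The bound in (a) has the form of the efficiency loss of Abreu, Milgrom and Pearce [20], with $e^\xi$ in place of the one-period likelihood ratio. It requires no symmetry of the equilibrium.

In (b), one group of firms is excused while almost all the others are clean. The exact number of clean firms stores the identity of this group and a counter. Cheating moves the counter toward a collapse of cooperation, and away from a new draw of the excused group.

## VII. Conclusion

State-independent transitions limit the memory available to stationary policies, and maximum diversity bounds that memory. When the state is a private function of one total, both the accuracy of the PVF and the possibility of collusion change at $\epsilon\asymp N^{-1/2}$.

The constant is exact for the PVF. For equilibria we have determined only the order of the threshold, using a transition law designed for the purpose. Our bounds are also weak for Gaussian noise, whose likelihood ratios are large in the tails, and we leave that case open.

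## Supplementary Material

### A. Proofs of Theorem 1 and Corollary 1

The main step bounds the one-period fluctuation of a value function. Write $t_+=\max(t,0)$.

**Lemma 2.** *Let $Z$ be a similarity matrix on a finite set $X$, and let $(R_x)_{x\in X}$ be distributions on $\mathcal S$ with $R_y\ge Z(x,y)R_x$. Consider the chain that, at state $s$, draws $x\sim\sigma(s)$ and then moves according to $R_x$. Let $M$ be its transition matrix, $\mu$ its occupation measure from $s_0$, and $\nu=\sum_s\mu(s)\sigma(s)$. For $f$ with $\mu(f)=0$, put*
$$V=(I-\gamma M)^{-1}f,\qquad h(x)=R_x(V),\qquad j(x)=R_x\big((V-h(x))_+\big).$$
*Then $\gamma\,\nu(j)\le D(Z)\,\mu(f_+)$.*

*Proof.* We have $V(s_0)=\mu(f)/(1-\gamma)=0$ and $\mu=(1-\gamma)\mathbf 1_{s_0}+\gamma\sum_y\nu(y)R_y$. Hence, for every real $t$,
$$\mu\big((V-t)_+\big)=(1-\gamma)(-t)_++\gamma\sum_y\nu(y)R_y\big((V-t)_+\big).$$
The Bellman equation can be written as
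$$V(s)-t=f(s)+(1-\gamma)(-t)+\gamma\sum_y\sigma(s,y)(h(y)-t).$$
Taking positive parts and averaging under $\mu$ gives
$$\mu\big((V-t)_+\big)\le\mu(f_+)+(1-\gamma)(-t)_++\gamma\sum_y\nu(y)(h(y)-t)_+.$$
Comparing the two expressions, we obtain
$$\gamma\sum_y\nu(y)J(y,t)\le\mu(f_+)\quad\text{for all }t,\tag{5}$$
where
$$J(y,t)=R_y\big((V-t)_+\big)-(h(y)-t)_+=\min\Big\{R_y\big((V-t)_+\big),\,R_y\big((t-V)_+\big)\Big\}.$$

Now take $t=h(x)$. Under $R_x$, both $(V-t)_+$ and $(t-V)_+$ have mean $j(x)$. Therefore $J(y,h(x))\ge Z(x,y)j(x)$, and (5) yields
$$\gamma\,j(x)\,(Z\nu)(x)\le\mu(f_+).$$
Multiply by $\nu(x)/(Z\nu)(x)$ and sum over the support of $\nu$. ∎

*Proof of Theorem 1.* In (a), let $M_0,M_1$ be the transition matrices of $\pi,\pi'$. In both parts, put $M_\tau=(1-\tau)M_0+\tau M_1$ for $\tau\in[0,1]$, and let $\mu_\tau$ be its occupation measure. The matrices $M_\tau$ have the same zero entries, so the $\mu_\tau$ have the same support. Differentiating the resolvent gives
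$$\dot\mu_\tau=\gamma\mu_\tau(M_1-M_0)(I-\gamma M_\tau)^{-1}.$$

Fix $\tau$ and distinct $y,y'$ in the support. Set $f=\mathbf 1_y/\mu_\tau(y)-\mathbf 1_{y'}/\mu_\tau(y')$ and $V=(I-\gamma M_\tau)^{-1}f$. Then $\mu_\tau(f)=0$, $\mu_\tau(f_+)=1$, and
$$\frac d{d\tau}\log\frac{\mu_\tau(y)}{\mu_\tau(y')}=\gamma\,\mu_\tau\big((M_1-M_0)V\big).\tag{6}$$

(a) Apply Lemma 2 with $X=\mathcal A$, $R_a=P_a$ and $\sigma=(1-\tau)\pi+\tau\pi'$. Suppose $a,a'$ differ at most in agent $i$'s action. Then
$$h(a')-h(a)=P_{a'}\big((V-h(a))_+\big)-P_{a'}\big((h(a)-V)_+\big),$$
and both terms lie in $[e^{-\delta}j(a),e^\delta j(a)]$. The same argument applies with $a,a'$ exchanged, so
$$|h(a')-h(a)|\le2\sinh\delta\,\big[(1-\tau)j(a)+\tau j(a')\big].$$
At each state, couple $a\sim\pi$ and $a'\sim\pi'$ so that $a_{-i}=a'_{-i}$. The absolute value of (6) is then at most $2\sinh\delta\cdot\gamma\nu(j)\le\xi$. Integrate over $\tau$.

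(b) Apply Lemma 2 with $X=\mathcal S$, $R_x=M_\tau(x,\cdot)$ and $\sigma(s)=\mathbf 1_s$. On nonzero entries, $(M_1-M_0)/M_\tau=k_\tau(M_1/M_0)$, where $k_\tau(z)=(z-1)/(1+\tau(z-1))$ is increasing in $z>0$. Center $V$ at $h(x)$ and separate its positive and negative parts. This gives
$$|(M_1-M_0)V(x)|\le\big(k_\tau(e^\beta)-k_\tau(e^{-\beta})\big)j(x).$$
Thus (6) is at most $(k_\tau(e^\beta)-k_\tau(e^{-\beta}))D(Z)$ in absolute value. Since $\int_0^1k_\tau(z)\,d\tau=\log z$, integration gives $2\beta D(Z)$. For stationary laws, let $\gamma\to1$. ∎

*Proof of Corollary 1.* The bound $\Delta\le\xi$ implies $p(1-p')\le e^\xi p'(1-p)$, which is $p'\ge\psi(p)$. The function $p-\psi(p)$ has maximum $\tanh(\xi/4)$, attained at $p=1/(1+e^{-\xi/2})$. Exchange $\pi$ and $\pi'$ for the other direction. ∎

### B. Proof of Lemma 1

Suppose a similarity matrix $Z$ is positive semidefinite and $Zw=\mathbf 1$. Given $\nu$, put $y=Z\nu$. Let $v=\nu/y$ on the support of $\nu$, and $v=0$ elsewhere. By symmetry and the inequality $2/(y_xy_{x'})\le y_x^{-2}+y_{x'}^{-2}$, we have $v^\top Zv\le\sum_xv_x$. By Cauchy–Schwarz,
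$$\Big(\sum_xv_x\Big)^2=(v^\top Zw)^2\le(v^\top Zv)(w^\top Zw)\le\Big(\sum_xv_x\Big)\Big(\sum_xw_x\Big).$$
Hence $D(Z)\le\sum_xw_x$.

From now on, write $\lambda=e^{-\epsilon}$. The matrix $\lambda^{|q-q'|}$ on $\{0,\dots,n\}$ is the covariance matrix of a stationary autoregression, so it is positive semidefinite. Let $w$ equal $1/(1+\lambda)$ at the two ends and $(1-\lambda)/(1+\lambda)$ elsewhere. Summing geometric series gives $Zw=\mathbf 1$ and $\sum_qw_q=1+n\tanh(\epsilon/2)$. For several zones, take Kronecker products of these matrices and vectors.

Under Condition 2, $Z_P(a,a')\ge\prod_k\lambda^{|q_k-q_k'|}$, where $q_k,q_k'$ are the zonal totals. This gives $\delta\le A\epsilon$. Replacing $Z_P$ by this lower bound can only increase the sum in Definition 3, and the resulting sum depends only on the law of the totals. The bound on $D(Z_P)$ follows. Finally, (2) uses $\sinh\epsilon\,\tanh(\epsilon/2)=\cosh\epsilon-1$. ∎

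### C. Proof of Theorem 2

The upper bounds follow from (1), Corollary 1 and (2), and they settle $\kappa=0$. Since $E\le1$ and $E$ is nondecreasing in $\epsilon$, it suffices to prove the lower bound for $0<\kappa<\infty$.

*The game.* Let $n=N-1$ and $\mathcal S=\{0,\dots,n\}$. The next state is $q+w$ clipped to $\mathcal S$, where
$$\mathbb P(w=t)=\mathbb P(w=-1-t)=\tfrac12(1-\lambda)\lambda^t,\qquad t=0,1,\dots\tag{7}$$
Condition 1 holds. Take $\phi=0$ and $r_1=u_1=\mathbf 1\{\sum_{i\ge2}a_i=n\}$. All other rewards are zero.

Fix an integer $1\le L\le n/2$, and put $\mathcal S_-=\{s<L\}$ and $\mathcal S_+=\{s>n-L\}$. Agents $2,\dots,N$ produce the total $0$ on $\mathcal S_-$, the total $n$ on $\mathcal S_+$, and the total $s$ at every other state $s$. Then $u_1^\pi=\mathbf 1_{\mathcal S_+}$.

Let $m$ and $m'$ be the stationary laws when agent 1 always plays $0$ and always plays $1$, respectively. Since $-1-w$ has the law of $w$, the reflection $s\mapsto n-s$ exchanges these two chains. Letting $\gamma\to1$ in (1), we get
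$$E(N,\epsilon)\ge m(\mathcal S_-)-m(\mathcal S_+).\tag{8}$$

*The ratio of the end masses.* Let agent 1 play $0$. Put $z=\cosh\epsilon$, so that $z-\lambda=\sinh\epsilon$ and $1-\lambda z=\lambda\sinh\epsilon$. Let $G\ge1$ be geometric with $\mathbb P(G=t)=(1-\lambda)\lambda^{t-1}$, and put $\alpha=\mathbb Ez^{-G}$. Summing geometric series gives
$$\mathbb Ez^w=1,\qquad\mathbb Ez^G=\alpha z/\lambda .$$

In $[L,n-L]$ the state is a random walk with step $w$. Before clipping, its exit position has the law of $L-G$ given a downward exit, and of $n-L+G$ given an upward exit. The corresponding means of $z^{\text{position}}$ are $\alpha z^L$ and $\alpha z^{N-L}/\lambda$. The same exit laws hold for a direct jump across the interval.

The chain leaves $\mathcal S_-$ with probability $\lambda^L/2$, landing at $L-1+G$ before clipping. It leaves $\mathcal S_+$ with probability $\lambda^{L-1}/2$, landing at $N-L-G$. Let $p_\uparrow$ and $p_\downarrow$ be the probabilities that these excursions finish at the opposite end. The stopped martingale $z^{\text{position}}$ is dominated by a constant plus its integrable terminal value, so optional stopping gives
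$$p_\uparrow=\frac{z^L(1/\lambda-1)}{z^{N-L}/\lambda-z^L},\qquad p_\downarrow=\frac{z^{N-L}(1/\lambda-1)}{z^{N-L}/\lambda-z^L}.$$
Upward and downward crossings have the same long-run frequency. Hence $m(\mathcal S_-)\lambda^Lp_\uparrow=m(\mathcal S_+)\lambda^{L-1}p_\downarrow$, that is,
$$\frac{m(\mathcal S_-)}{m(\mathcal S_+)}=e^\epsilon(\cosh\epsilon)^{N-2L}.\tag{9}$$
Taking $L=1$ and using the reflection proves (3).

*The limit.* Take $L=\lceil N^{3/4}\rceil$. Since $\mathbb Ew=-1/2$, Wald's identity bounds the mean duration of a visit to $[L,n-L]$ by $2(n+\mathbb EG)$. Such visits start at rate at most $\lambda^{L-1}/2$. The interval therefore has mass at most $\lambda^{L-1}(n+1/(1-\lambda))$, which tends to zero because $\epsilon L\asymp N^{1/4}$.

The ratio (9) tends to $e^{\kappa/2}$. So the right side of (8) tends to $(e^{\kappa/2}-1)/(e^{\kappa/2}+1)=\tanh(\kappa/4)$. ∎

### D. Proof of Theorem 3

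Under the first hypothesis, Lemma 1 gives $\xi=O(\epsilon+\epsilon^{d+1}N^d)\to0$, and Theorem 2 applies.

Under the second hypothesis, we may decrease $\epsilon$ so that $\epsilon\le N^{-1/4}$. Let the state be the vector of zonal totals plus independent noises (7), with each coordinate clipped to $\{-1,\dots,2N\}$. Place agent 1 in zone 1, and put $L=\lceil(2d+1)\epsilon^{-1}\log N\rceil=o(N)$.

List as $x_1,\dots,x_n$ the vectors whose coordinates are positive odd multiples of $L$ below $\lfloor N/d\rfloor$. Then $n\asymp(N/L)^d$, so $\epsilon n\to\infty$. The cells $x_j+[-L,L)^d$ are disjoint.

At a state $s$ in cell $j$, agents $2,\dots,N$ produce the totals $x_{j+1}$ if the first coordinate of $s-x_j$ is nonnegative, and $x_{j-1}$ otherwise. Indices are truncated to $[1,n]$. Outside the cells they produce $x_1$.

If agent 1 plays a constant action, the index produced is a Markov chain. Except with probability at most $d\lambda^{L-1}=O(N^{-2d-1})$ per step, it follows a nearest-neighbor walk. That walk moves up with probability $1/2$ under action $0$, and with probability $1-\lambda/2$ under action $1$. Its stationary law is uniform in the first case. In the second it is geometric, with ratio $(2-\lambda)/\lambda\ge e^\epsilon$. The set $B=\{j>n-\sqrt{n/\epsilon}\}$ therefore has mass tending to $0$ in the first case and to $1$ in the second.

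It remains to account for the exceptional steps. Let $\bar M,\bar m$ be the matrix and stationary law of either walk, and $M,m$ those of the true index chain. The walk hits $n$ in mean time at most $n^2$. Let $g(j)$ be the expected sum of $\mathbf 1_B-\bar m(B)$ before that time, starting from $j$. Then $|g|\le n^2$ and $g-\bar Mg=\mathbf 1_B-\bar m(B)$. Consequently,
$$m(B)-\bar m(B)=m\big((M-\bar M)g\big)=O(n^2N^{-2d-1})=O(1/N).$$

Finally, let $r_1=u_1$ indicate that the other agents' totals equal some $x_j$ with $j\in B$. Set $\phi$ and all other rewards to zero, and let $\gamma\to1$ in (1). ∎

### E. Proofs of Theorem 4 and Theorem 5(a)

Write $\mu=\mu_s^\pi$, and let $\mu'$ be the occupation measure after the deviation under consideration.

*Theorem 4(a).* Let $\pi_i'$ be a stage best response at every state, so that $r_i^{\pi'}=r_i^\pi+g_i^\pi$. The equilibrium condition and Corollary 1 give
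$$\mu(r_i^\pi)+\eta\ge\mu'(r_i^{\pi'})\ge\mu(r_i^\pi)+\mu(g_i^\pi)-\tanh(\xi/4).$$

*Theorem 4(b).* Every deviation has $r_i^{\pi'}\le r_i^\pi$. Hence $\mu'(r_i^{\pi'})\le\mu'(r_i^\pi)\le\mu(r_i^\pi)+\tanh(\xi/4)$. ∎

*Theorem 5(a).* The all-dirty policy is an NE, since against it firm $i$ earns $-ca_i$ at every state.

Let $\pi$ be any NE. Put $y_i=\mu(\pi_i(\cdot,1))$ and $p_i=\frac1{N-1}\sum_{j\ne i}y_j$. The average of the $y_i$ and the average of the $p_i$ both equal the clean share $p$. By Corollary 1, firm $i$ obtains a normalized value of at least $b\psi(p_i)$ by always being dirty. Therefore $bp_i-cy_i\ge b\psi(p_i)$.

Since $\psi$ is convex, averaging over $i$ gives $(b-c)p\ge b\psi(p)$. If $p>0$, this rearranges to
$$(e^\xi-1)(1-p)\ge\frac c{b-c}.$$
This gives the stated bound, and it is impossible when $e^\xi\le b/(b-c)$. In that case $p=0$ from every initial state $s$. Since $\mu_s^\pi(s)>0$, all firms are dirty at $s$. ∎

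### F. Proof of Theorem 5(b)

It suffices to consider an arbitrary sequence of pairs $(N,\epsilon)$ with $N\to\infty$ and $N\epsilon^2\to\infty$, and to construct the equilibrium for all sufficiently late terms. Replacing $\epsilon$ by $\min(\epsilon,N^{-1/4})$, we may assume $\epsilon\to0$.

*Parameters.* Choose an integer $k>1/\eta$ such that $r_C:=b(1-1/k)-c>0$. Put $r_D=r_C+c$ and $\bar r=r_C+c/k=(1-1/k)(b-c)$. For $T>0$, let
$$\theta=\frac{\tanh(T/2)}T,\qquad W=\bar r\,\frac{1-2\theta}{1-\theta}.$$
Since $W\to\bar r$ as $T\to\infty$, we can fix $T$ with $W>\max\{r_C,(1-\eta)(b-c)\}$. Then fix $H>c\sinh(T)/W$. The constants $k,T,H$ depend only on $b,c,\eta$. Set
$$v=\frac\lambda{(1-\lambda)^2},\qquad\ell=Hv,\qquad R=\lceil T\ell\rceil,\qquad1-\gamma=\frac v{\ell^2}=\frac1{H\ell}.$$
Each of $v$, $\ell$, $R$ and $1/(1-\gamma)$ has order $\epsilon^{-2}=o(N)$.

*Positions.* Split the firms into groups $G_1,\dots,G_k$ whose sizes differ by at most one. A *position* is either a pair $(g,m)$ with $g\in[k]$ and $0\le m<R$, or the collapse symbol $\bot$. Let $\rho$ be uniform on the pairs.

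Let $w$ have the symmetric law $\mathbb P(w=t)=\frac{1-\lambda}{1+\lambda}\lambda^{|t|}$. For each integer $m$, define a distribution $K_{g,m}$ on positions by drawing $y=m+w$ and returning

- a fresh draw from $\rho$ if $y<0$;
- the pair $(g,y)$ if $0\le y<R$;
- the symbol $\bot$ if $y\ge R$.

Also put $K_\bot=(1-\epsilon^3)\mathbf 1_\bot+\epsilon^3\rho$.

The distributions $K_{g,m}$ and $K_{g,m+1}$ are within a factor $e^\epsilon$ of each other. For $0\le m\le R$, every entry of $K_{g,m}$ is at least $\lambda^{R+1}/(2kR)$. Every entry of $K_\bot$ is eventually at least $\epsilon^3/(kR)$. Since $\epsilon R\asymp1/\epsilon$, both bounds eventually exceed $e^{-2\epsilon R}$.

Any two of these distributions $K,K'$ can be joined by the path $K_t\propto K^{1-t}(K')^t$, $0\le t\le1$. Along it, $|\partial_t\log K_t|\le4\epsilon R$. So they can be joined in $4R$ steps, each changing probabilities by a factor of at most $e^\epsilon$.

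*The transition law.* Define
$$q(g,m)=N-\lceil N/k\rceil-8Rg-2m .$$
For $0\le m\le R$, assign $K_{g,m}$ to both totals $q(g,m)$ and $q(g,m)+1$. Assign $K_\bot$ to the totals $0$ and $1$. This defines $k+1$ blocks of totals, which are eventually at least $4R$ apart. Fill the gaps by the paths above, repeating distributions where needed. Assign $K_{1,0}$ to all totals above the top block.

A state is either $\bot$ or a triple $(g,m,C)$, where $(g,m)$ is a position and $C$ is a set of $q(g,m)$ firms outside $G_g$. Given the total, draw a position from its assigned distribution. If the position is a pair, draw $C$ uniformly. This law satisfies Condition 1.

*The policy and its values.* At $(g,m,C)$, exactly the firms in $C$ are clean. At $\bot$, all firms are dirty.

Fix a firm $i$, which may vary along the sequence. Let $F$ be its normalized value $(1-\gamma)V_i$ at a position, averaged over $C$. Put $W_i=\rho(F)$ and $h_g(m)=K_{g,m}(F)$. All these quantities have absolute value at most $b$. The Bellman equation at $\bot$ gives $|F(\bot)|\le b\epsilon^3/(1-\gamma)\to0$. At a pair it reads
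$$F(g,m)=(1-\gamma)r(g,m)+\gamma h_g(m),\tag{10}$$
where $r(g,m)$ is the firm's reward averaged over $C$. Since $R=o(N)$, this reward tends uniformly to $r_D$ if $i\in G_g$, and to $r_C$ otherwise.

Write $\nabla^2h(m)=h(m+1)-2h(m)+h(m-1)$. The mass function $p_w$ of $w$ satisfies $p_w-v\nabla^2p_w=\mathbf 1_0$. Hence $h_g-v\nabla^2h_g=F(g,\cdot)$ on $\{0,\dots,R-1\}$, and (10) becomes
$$h_g(m)-\ell^2\nabla^2h_g(m)=r(g,m),\qquad0\le m<R.\tag{11}$$
The geometric tails of $w$ give the boundary relations
$$h_g(-1)-W_i=\lambda\big(h_g(0)-W_i\big),\qquad h_g(R)-F(\bot)=\lambda\big(h_g(R-1)-F(\bot)\big).\tag{12}$$

*The limit.* By (11), $|\nabla^2h_g|\le2b/\ell^2$ on $\{0,\dots,R-1\}$. Since $h_g$ is bounded and $R\asymp\ell$, all its first differences on $\{-1,\dots,R\}$ are $O(1/\ell)$. Since $(1-\lambda)\ell\to\infty$, (12) then gives $h_g(0)-W_i\to0$ and $h_g(R-1)\to0$.

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence on which the group of $i$ is fixed, $W_i$ tends to some $W'$, and
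$$h_g(\lfloor\ell x\rfloor)\to U_g(x),\qquad\ell\big[h_g(\lfloor\ell x\rfloor+1)-h_g(\lfloor\ell x\rfloor)\big]\to U_g'(x)$$
uniformly on $[0,T)$ for each $g$. Summing (11) and passing to the limit shows that $U_g-U_g''=r$, where $r=r_D$ if $i\in G_g$ and $r=r_C$ otherwise. The boundary values are $U_g(0)=W'$ and $U_g(T)=0$. Therefore
$$U_g(x)=r+(W'-r)\frac{\sinh(T-x)}{\sinh T}-r\,\frac{\sinh x}{\sinh T}.$$

By (10) and $W_i=\rho(F)$, the average of $U_g(x)$ over $g$ and $x$ equals $W'$. This says that $W'=\bar r+(W'-2\bar r)\theta$, so $W'=W$. The limits are thus the same for all subsequences and all choices of firms, and the convergence is uniform in $i$. For $i\notin G_g$, using $W>r_C>0$,
$$-U_g'(x)=\frac{(W-r_C)\cosh(T-x)+r_C\cosh x}{\sinh T}\ge\frac W{\sinh T}.\tag{13}$$

*Incentives.* Suppose a firm that should be dirty is clean instead. It raises the total by one, which leaves the law of the next state unchanged. It therefore loses $c$.

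Suppose a firm $i\in C$ is dirty at $(g,m,C)$. It saves $c$, and the total becomes $q(g,m+1)+1$. Its discounted continuation value falls by
$$\frac\gamma{1-\gamma}\big[h_g(m)-h_g(m+1)\big]=\gamma H\ell\big[h_g(m)-h_g(m+1)\big].$$
Since $i\notin G_g$, (13) shows that this is at least $HW/\sinh T-o(1)$, uniformly in $i$, $g$ and $m$. By the choice of $H$, it eventually exceeds $c$. No one-period deviation is profitable, so the policy is an NE.

*The clean share.* The stage rewards sum to $(b-c)q$. If the initial position is drawn from $\rho$ and $C$ is uniform, the expected clean share is therefore
$$\frac{\sum_iW_i}{N(b-c)}\to\frac W{b-c}>1-\eta .$$
Some initial state does at least as well as this average. ∎
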